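\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\argmax}{arg\,max}
\def\RR{\mathbb{R}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\thetav{{\bm{\theta}}}
\def\cv{{\bm{c}}}
\def\e{{\bm{e}}}
\def\g{{\bm{g}}}
\def\p{{\bm{p}}}
\def\q{{\bm{q}}}
\def\s{{\bm{s}}}
\def\y{{\bm{y}}}
\def\st{\bm{s}_{\bm{\theta}}}
\def\piLNS{\pi^{\mathrm{LNS}}_{\bm{\theta},\Omega}}

\title{A Short Proof of Stationary Exactness for\\ Regularized Large Neighborhood Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized large neighborhood search (RLNS) samples from a combinatorial set by repeatedly freezing some variables and redrawing the others from a regularized subproblem. Vivier-Ardisson, Demonet, Parmentier and Blondel determined when its stationary distribution always equals the globally regularized one: among separable Legendre-type regularizers, this holds precisely for the positive multiples of negative Shannon entropy. Their proof reduces necessity to a functional equation of information theory and quotes the classification of its solutions. We give a short, self-contained proof that replaces this classification by the mean value theorem and an exchange of two variables. A second short argument, based on log-odds, removes separability, differentiability and the Legendre condition from the hypotheses.
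\end{abstract}

\section{Introduction}
\label{sec:intro}

A neural network can produce constrained discrete decisions by predicting a vector $\thetav\in\RR^d$ and then solving
\begin{align}
\label{pb:ilp}
    \max_{\y\in\cY}\;\langle\thetav,\y\rangle
\end{align}
over a finite set $\cY\subset\RR^d$. For training, a convex regularizer turns the maximizer into a distribution on $\cY$, which is usually out of reach when Problem~\eqref{pb:ilp} is hard. \citet{vivier2026} proposed RLNS, a Markov chain that only solves regularized \emph{local} subproblems. Their main theorem (their Propositions~1 and~2) says when this chain has the \emph{global} distribution as its limit. With entropy it always does, because RLNS is then a block Gibbs sampler, and no other separable Legendre-type regularizer has this property.

The difficulty lies in the second claim. The original proof derives a relation between values of a derivative, integrates it into a five-term functional equation, and invokes a theorem of \citet{horibe1988}. We observe that the variables in the relation can be \emph{separated} before any integration, after which a symmetry determines the regularizer in a few lines. Our contributions are as follows:
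\begin{itemize}
    \item In Section~\ref{sec:balance}, we isolate the one consequence of stationarity that is needed, a balance equation between two solutions.
    \item In Section~\ref{sec:separable}, we prove the full theorem of \citet{vivier2026}. Necessity uses only that equation and one-variable calculus. It needs no result on functional equations, not even on Cauchy's.
    \item In Section~\ref{sec:general}, we extend the theorem to all lower semicontinuous (l.s.c.) strictly convex regularizers on three or more solutions. Section~\ref{sec:separable} does not depend on this extension.
\end{itemize}
Table~\ref{tab:overview} compares the arguments. The appendix lists our notation and contains all proofs.

\begin{table}[t]
\centering
\caption{Three proofs that exactness forces entropy. The last two do not quote a characterization of entropy.}
\label{tab:overview}
\small
\begin{tabular}{llll}
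\toprule
& \textbf{Regularizers} & \textbf{Key identity} & \textbf{Solved by}\\
\midrule
Original proof (2026) & Separable Legendre & Five-term equation \eqref{eq:horibe} & Horibe's theorem\\
\midrule
Proposition~\ref{prop:separable} & Separable Legendre & $\omega'(ta)=\omega'(a)+\omega(t)/t$ & Swapping $a$ and $t$\\
Proposition~\ref{prop:general} & Strictly convex & Additivity of log-odds & Continuity\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and related work}
\label{sec:background}

\paragraph{Regularized distributions.}
We use the setting of \citet{vivier2026}. Let $\Omega:\triangle^\cY\to\RR$ be l.s.c.\ and strictly convex, and write $\st\triangleq(\langle\thetav,\y\rangle)_{\y\in\cY}$. The \emph{global target} is
\begin{align*}
    \p_\Omega(\st)\triangleq\argmax_{\q\in\triangle^\cY}\;\langle\st,\q\rangle-\Omega(\q).
\end{align*}
The \emph{local distribution} on a nonempty subset $\cZ\subseteq\cY$ maximizes the same objective among the distributions supported in $\cZ$.

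\paragraph{Regularized large neighborhood search.}
A set $S\subseteq[d]$ of frozen coordinates partitions $\cY$ into \emph{neighborhoods}: two solutions share a neighborhood when they agree on $S$. A \emph{variable selection scheme} is a distribution $\nu$ on the subsets of $[d]$. As in the original proofs, it does not depend on the current solution. One RLNS step draws $S\sim\nu$ and replaces the current solution by a sample from the local distribution on its neighborhood.

The scheme is \emph{irreducible} if the neighborhoods of the sets $S$ with $\nu(S)>0$ connect $\cY$. When the chain converges to the same stationary distribution from every starting point, we call that distribution $\piLNS$. Every finite, irreducible, aperiodic chain has a unique stationary distribution and converges to it \citep{levin2009}. Hence $\piLNS$ is defined whenever the scheme is irreducible and the local distributions have full support, since the chain is then irreducible with a self-loop at every state.

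\paragraph{Separable Legendre-type regularizers.}
The original theorem concerns regularizers $\Omega(\q)=\sum_{\y}\omega(q_\y)$, where $\omega:[0,1]\to\RR$ is l.s.c., strictly convex and differentiable on $(0,1)$, with $\omega'(0^+)=-\infty$. They are \emph{normalized} to vanish at Dirac distributions, so that $\omega(0)=\omega(1)=0$. Being convex and l.s.c., $\omega$ is continuous on $[0,1]$. The local distributions have full support: moving a small mass $\varepsilon$ to a solution of probability zero gains $-\omega(\varepsilon)\gg\varepsilon$ and costs at most $O(\varepsilon)$. The choice $\omega(a)=\gamma a\log a$ gives $\Omega=-\gamma H^s$, where $H^s$ is Shannon's entropy.

\paragraph{Functional equations for entropy.}
The proof of \citet{vivier2026} passes through
\begin{align}
\label{eq:horibe}
    \omega(xy)+\omega((1-x)y)-\omega(y)=y\big(\omega(x)+\omega(1-x)\big).
\end{align}
This equation was solved by \citet{horibe1988}, and used by \citet{mensch2018} to characterize exact smoothed dynamic programming. \citet{furuichi2010} treats its differentiable solutions through a differential equation. \citet{gselmann2011} finds its general solution in terms of the product rule $\varphi(xy)=x\varphi(y)+y\varphi(x)$. Our key identity is a differentiated form of that rule, which we reach without forming \eqref{eq:horibe}. One of our steps amounts to integrating out a variable, a device used for entropy by \citet{tverberg1958}.

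\paragraph{Independence of irrelevant alternatives.}
It is classical that choice probabilities are a softmax when their ratios are a monotone function of score differences. The argument, by Cauchy's equation, appears in \citet{luce1959}, who credits Adams and Messick. \citet{breitmoser2020} and \citet{pitis2026} give recent axiomatizations, and the latter also recovers the entropy term from axioms on values. \citet{fudenberg2015} relate Luce's condition to entropy among separable regularizers, and \citet{hanson2007} characterizes the logarithmic market scoring rule by a similar locality property. We borrow the Cauchy argument in Section~\ref{sec:general} only. There, positivity of the probabilities and symmetry between solutions are derived from stationarity.

\section{Stationary exactness of RLNS}
\label{sec:exactness}

\subsection{Balance between two solutions}
\label{sec:balance}

We test exactness on the one-hot vectors $\cY_n\triangleq\{\e_1,\dots,\e_n\}\subset\RR^n$ with $n\geq3$. For this set $\st=\thetav$, and $\triangle^{\cY_n}$ is the standard simplex $\triangle^n$.

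\begin{definition}[Star schemes and pairwise updates]
\label{def:star}
The \emph{star scheme} $\nu_j$ picks $i\neq j$ uniformly at random and freezes all coordinates except $i$ and $j$. For $i\neq j$ and $u\in\RR$, the \emph{pairwise update} is
\begin{align*}
    q_{ij}(u)\triangleq\argmax_{q\in[0,1]}\;uq-\Omega\big(q\e_i+(1-q)\e_j\big).
\end{align*}
\end{definition}

The case $n=3$, $j=2$ is the test instance of \citet{vivier2026}, and it is the only case needed for their theorem.

\begin{lemma}[Two-point balance]
\label{lem:balance}
Each star scheme is irreducible. If $\p$ is stationary for RLNS on $\cY_n$ with direction $\thetav$ and scheme $\nu_j$, then for every $i\neq j$,
\begin{align*}
    p_i(1-q)=p_j\,q,\qquad\text{where }q=q_{ij}(\theta_i-\theta_j).
\end{align*}
\end{lemma}

See Appendix~\ref{proof:balance} for the proof.

\subsection{Entropy and separable regularizers}
\label{sec:separable}

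The next two propositions are Propositions~1 and~2 of \citet{vivier2026}, with the same hypotheses and conclusions.

\begin{proposition}[Entropy gives Gibbs sampling]
\label{prop:gibbs}
Let $\Omega=-\gamma H^s$ with $\gamma>0$. The local distribution on any neighborhood is the global target conditioned on that neighborhood, so RLNS is a block Gibbs sampler. For every irreducible scheme,
\begin{align*}
    \piLNS(\y)=\p_\Omega(\st)(\y)\propto\exp\big(\langle\thetav,\y\rangle/\gamma\big).
\end{align*}
\end{proposition}

This is the standard argument for Gibbs samplers \citep{geman1984}, which we include in Appendix~\ref{proof:gibbs}. Our simplification concerns the converse.

\begin{proposition}[Exactness forces entropy]
\label{prop:separable}
Let $\Omega$ be a normalized separable Legendre-type regularizer. Then $\piLNS=\p_\Omega(\st)$ holds for every finite $\cY\subset\RR^d$, every $\thetav\in\RR^d$ and every irreducible scheme if and only if $\Omega=-\gamma H^s$ for some $\gamma>0$.
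\end{proposition}

The proof is in Appendix~\ref{proof:separable}.

\paragraph{Separating the variables.}
As in the original proof, balance shows that $\omega'(a)-\omega'(b)$ depends only on $a/b$ when $a+b<1$. Integrating this relation with $a+b$ fixed couples the two arguments and produces \eqref{eq:horibe}. We instead compare $(a,b)$ with $(ta,tb)$, and put the terms in $a$ and in $b$ on opposite sides. Thus $\omega'(ta)-\omega'(a)$ does not depend on $a$, and the mean value theorem identifies it as $\omega(t)/t$. Since $\omega'(ta)$ is symmetric in $a$ and $t$, the quantity $\omega'(a)-\omega(a)/a$ is constant. This constant is $\gamma$.

\subsection{General regularizers}
\label{sec:general}

Proposition~\ref{prop:separable} leaves open whether a non-separable, nonsmooth or sparse regularizer could be exact. Reading Lemma~\ref{lem:balance} as a statement about scores shows that none is. Below, a function on $\triangle^n$ serves as a regularizer on any feasible set with $n$ enumerated elements.

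\begin{proposition}[Exactness without separability or smoothness]
\label{prop:general}
Let $n\geq3$, and let $\Omega:\triangle^n\to\RR$ be l.s.c.\ and strictly convex, with $\Omega(\e_i)=0$ for all $i$. The following are equivalent:
\begin{enumerate}
    \item[(i)] $\piLNS=\p_\Omega(\st)$ for every $\cY$ with $n$ elements, every $\thetav$ and every irreducible scheme;
    \item[(ii)] on $\cY_n$, the target $\p_\Omega(\thetav)$ is stationary for every $\thetav$ and every star scheme;
    \item[(iii)] $\Omega=-\gamma H^s$ for some $\gamma>0$.
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{proof:general}. The condition $n\geq3$ is necessary. With two solutions, each neighborhood is a singleton or all of $\cY$, so every regularizer is exact.

\section*{Conclusion}

The characterization of exact RLNS follows from one balance equation and one-variable calculus. The same balance equation shows that entropy remains the only exact choice among all normalized l.s.c.\ strictly convex regularizers on at least three solutions.

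\paragraph{Future work.}
\citet{vivier2026} bound the bias of RLNS when $\Omega$ is close to entropy. A quantitative form of Proposition~\ref{prop:general} would give a converse: a regularizer with uniformly small bias would have to be close to entropy.

\paragraph{Limitations.}
Necessity relies on exactness for all directions on particular test instances. Other regularizers can still be exact for a given feasible set and scheme, as in the product spaces studied by \citet{vivier2026}. We do not treat schemes that depend on the current solution.

\appendix

\section*{Notation}

\begin{itemize}
    \item $[n]\triangleq\{1,\dots,n\}$, and $\e_1,\dots,\e_n$ is the standard basis of $\RR^n$.
    \item $\triangle^\cZ$ is the set of probability vectors on a finite set $\cZ$, and $\triangle^n\triangleq\triangle^{[n]}$.
    \item $H^s(\q)\triangleq-\sum_\y q_\y\log q_\y$, with $0\log0=0$.
    \item $D_{\mathrm{KL}}(\q\|\g)\triangleq\sum_\y q_\y\log(q_\y/g_\y)$. It is nonnegative and vanishes only when $\q=\g$.
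    \item For $\Phi$ defined on a convex set $C$, the conjugate is $\Phi^*(\s)\triangleq\sup_{\q\in C}\langle\s,\q\rangle-\Phi(\q)$.
\end{itemize}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:balance} (Two-point balance)}
\label{proof:balance}

\begin{proof}
When only $i$ and $j$ are free, the neighborhoods are $\{\e_i,\e_j\}$ and singletons. So $\nu_j$ joins every solution to $\e_j$ and is irreducible. The local distribution on $\{\e_i,\e_j\}$ gives $\e_i$ probability $q=q_{ij}(\theta_i-\theta_j)$, because its objective differs from that of Definition~\ref{def:star} by the constant $\theta_j$. The state $\e_i$ exchanges mass only with $\e_j$. In one step it loses $p_i(1-q)/(n-1)$ and gains $p_jq/(n-1)$, and stationarity makes these equal.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gibbs} (Entropy gives Gibbs sampling)}
\label{proof:gibbs}

\begin{proof}
Let $\g\in\triangle^\cY$ be proportional to $\exp(\langle\thetav,\y\rangle/\gamma)$. For nonempty $\cZ\subseteq\cY$ and $\q$ supported in $\cZ$,
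\begin{align*}
    \langle\st,\q\rangle+\gamma H^s(\q)
    =\gamma\log\sum_{\y\in\cZ}e^{\langle\thetav,\y\rangle/\gamma}-\gamma D_{\mathrm{KL}}\big(\q\,\|\,\g(\cdot\mid\cZ)\big).
\end{align*}
Hence the local distribution on $\cZ$ is $\g(\cdot\mid\cZ)$, and the global target is $\g$. For fixed $S$, the neighborhoods partition $\cY$, and resampling from $\g(\cdot\mid\cZ)$ within each part $\cZ$ preserves $\g$. Averaging over $S\sim\nu$ shows that $\g$ is stationary. The local distributions have full support, so $\piLNS=\g$ for every irreducible scheme.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:separable} (Exactness forces entropy)}
\label{proof:separable}

The first step below is a shortened derivation of a relation of \citet{vivier2026}. The other two replace the passage to \eqref{eq:horibe} and Horibe's theorem.

\begin{proof}
Sufficiency is Proposition~\ref{prop:gibbs}. Assume exactness.

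\paragraph{Three solutions.}
Let $a,b>0$ with $a+b<1$. On $\cY_3$, set $\p=(a,b,1-a-b)$ and $\theta_i=\omega'(p_i)$. Each $p_i$ maximizes the concave function $x\mapsto\theta_ix-\omega(x)$. So $\p$ is the global target, and it is therefore stationary under $\nu_2$. By Lemma~\ref{lem:balance}, the function $q\mapsto(\theta_1-\theta_2)q-\omega(q)-\omega(1-q)$ is maximal at $q=a/(a+b)\in(0,1)$. Its derivative vanishes there:
\begin{align}
\label{eq:ratio}
    \omega'(a)-\omega'(b)=\omega'\Big(\frac{a}{a+b}\Big)-\omega'\Big(\frac{b}{a+b}\Big).
\end{align}

\paragraph{Separation.}
Fix $t\in(0,1)$. The right side of \eqref{eq:ratio} is the same for $(ta,tb)$ as for $(a,b)$, so
\begin{align*}
    \omega'(ta)-\omega'(a)=\omega'(tb)-\omega'(b).
\end{align*}
Any two values of $a$ in $(0,1)$ can be paired with the same small $b$, so the left side is constant on $(0,1)$. It is the derivative of $a\mapsto\omega(ta)/t-\omega(a)$, which is continuous on $[0,1]$ with endpoint values $0$ and $\omega(t)/t$. By the mean value theorem,
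\begin{align}
\label{eq:key}
    \omega'(ta)=\omega'(a)+\frac{\omega(t)}{t}\qquad\text{for all }a,t\in(0,1).
\end{align}

\paragraph{Symmetry.}
Swapping $a$ and $t$ leaves the left side of \eqref{eq:key} unchanged. Hence $\omega'(a)-\omega(a)/a=\omega'(t)-\omega(t)/t$, and both sides equal a constant $\gamma$. Equivalently, $(\omega(a)/a)'=\gamma/a$. Since $\omega(1)=0$, we get $\omega(a)=\gamma a\log a$, and strict convexity gives $\gamma>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general} (Exactness without separability or smoothness)}
\label{proof:general}

We use three textbook facts about a real-valued, l.s.c., strictly convex function $\Phi$ on a nonempty compact convex set $C$ \citep[Theorems 12.2, 23.4, 23.5, 25.1 and 25.5]{rockafellar1970}:
\begin{enumerate}
    \item[(a)] the maximizer of $\langle\s,\cdot\rangle-\Phi$ over $C$ equals $\nabla\Phi^*(\s)$ and is continuous in $\s$;
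    \item[(b)] every point of the relative interior of $C$ is this maximizer for some $\s$;
    \item[(c)] $\Phi^{**}=\Phi$ on $C$.
\end{enumerate}

\begin{proof}
Proposition~\ref{prop:gibbs} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) holds because star schemes are irreducible. Assume (ii).

\paragraph{Centering.}
By (b), choose $\cv$ such that $\p_\Omega(\cv)$ is uniform, and let $\tilde\Omega\triangleq\Omega-\langle\cv,\cdot\rangle$. The objective for $(\tilde\Omega,\thetav)$ is the objective for $(\Omega,\thetav+\cv)$, so (ii) also holds for $\tilde\Omega$. Let $q_{ij}$ be the pairwise updates of $\tilde\Omega$, and define the log-odds
\begin{align*}
    h_{ij}(u)\triangleq\log\frac{q_{ij}(u)}{1-q_{ij}(u)}\in[-\infty,+\infty].
\end{align*}
Lemma~\ref{lem:balance} at $\thetav=\bm{0}$ gives $h_{ij}(0)=0$. By (a), each $q_{ij}$ is continuous, so all $h_{ij}$ are finite on some interval $[-r,r]$ with $r>0$.

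\paragraph{Additivity.}
Take distinct $i,j,k$ and $u,v\in[-r,r]$. Set $\thetav=u\e_i-v\e_k$ and $\p=\p_{\tilde\Omega}(\thetav)$. For every $l\neq j$ we have $|\theta_l-\theta_j|\leq r$, so Lemma~\ref{lem:balance} makes $p_l$ a positive multiple of $p_j$. Thus all entries of $\p$ are positive, and the lemma gives $h_{lm}(\theta_l-\theta_m)=\log p_l-\log p_m$ for all $l\neq m$. In particular,
\begin{align}
\label{eq:additive}
    h_{ik}(u+v)=h_{ij}(u)+h_{jk}(v).
\end{align}
So all log-odds are finite on $[-2r,2r]$. By induction they are finite on $\RR$, and \eqref{eq:additive} holds for all $u,v\in\RR$.

\paragraph{Softmax.}
Taking $v=0$ and then $u=0$ in \eqref{eq:additive} gives $h_{ik}=h_{ij}$ and $h_{ik}=h_{jk}$. Since $n\geq3$, all the log-odds are therefore one function $h$. It is additive, so $h(u)=h(1)u$ for rational $u$, and for real $u$ by continuity. Comparing the maximizer $q_{ij}(u)$ with the candidate $q=1$ gives
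\begin{align*}
    u\big(1-q_{ij}(u)\big)\leq\tilde\Omega(\e_i)-\min\tilde\Omega.
\end{align*}
Hence $q_{ij}(u)\to1$ as $u\to+\infty$, which forces $h(1)>0$. Put $\gamma=1/h(1)$. For every $\thetav$, Lemma~\ref{lem:balance} now reads $p_i=e^{(\theta_i-\theta_j)/\gamma}p_j$. By Proposition~\ref{prop:gibbs}, this means $\p_{\tilde\Omega}=\p_{-\gamma H^s}$.

\paragraph{Conjugation.}
By (a), $\tilde\Omega^*$ and $(-\gamma H^s)^*$ have the same gradient on $\RR^n$, so they differ by a constant. By (c), so do $\tilde\Omega$ and $-\gamma H^s$. Thus $\Omega+\gamma H^s$ is affine on $\triangle^n$. It vanishes at every vertex, so it is zero.
\end{proof}

\end{document}
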